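\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\begin{document}

\title{LSU factorization without divisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The triangular factors in the factorization $A=LSU$ are built from minors of $A$, but the known fast algorithms reach these minors through exact divisions. We remove the divisions at no asymptotic cost. Fix $\beta>2$ such that $n\times n$ matrices can be multiplied by circuits of size $O(n^\beta)$ and depth $O(\log n)$. Over every commutative ring, all leading principal minors and all entries of the fraction-free LU factors are then computed by one circuit of size $O(n^\beta)$ and depth $O(\log^2 n)$, without divisions or tests. The best previous division-free bound known to us is of order $n^{\beta+1}$. Over a commutative domain with a zero test, a sequential algorithm finds the whole LSU factorization of any matrix of rank $r\ge1$ in $O(n^2r^{\beta-2})$ ring operations and tests. The construction also gives the characteristic polynomial in size $O(n^\beta)$ and depth $O(\log^2n)$, which proves a conjecture of Berkowitz for every such $\beta$.
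\end{abstract}

\section{Introduction}

Gaussian elimination over a commutative domain can be arranged so that the triangular factors consist of minors of the input \cite{Bareiss}. The LSU algorithm of Malaschonok \cite{LSU}, which extends his LEU algorithm \cite{LEU}, does this for a matrix of any rank with $O(n^\beta)$ operations, the cost of one matrix product. Every level of its recursion divides by minors found earlier. It therefore needs a routine for exact division, and it does not apply to rings with zero divisors.

Minors are polynomials, so the divisions can be avoided. The question is at what price. The methods of Strassen \cite{Strassen} and Berkowitz \cite{Berkowitz} give all leading principal minors with $n^{\beta+1}$ ring operations, up to logarithmic factors. For a \emph{single} determinant the exponent was lowered by Kaltofen \cite{Kaltofen} and by Kaltofen and Villard \cite{KV}. Recently Villard \cite{Villard} reached $O(n^\beta)$ for the determinant, the characteristic polynomial and the adjoint matrix. He also reports an independent construction of similar cost, obtained by Giesbrecht with an AI system.

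A triangular factorization contains $n$ different determinants on its diagonal, and for this problem we know of no published division-free exponent below $\beta+1$. Even if $n$ runs of Villard's algorithm shared their first stages, each run would end with a polynomial of about $n^2$ coefficients, so the cost would remain at least cubic.

For every $\beta>2$ that satisfies the assumption of Section~\ref{sec:circuits}, we prove the following.
\begin{itemize}
\item Over any commutative ring, the leading principal minors and the fraction-free triangular factors are computed by a circuit of size $O(n^\beta)$ and depth $O(\log^2n)$ that only adds, subtracts and multiplies. Conversely, matrix multiplication reduces to this problem (Theorem~\ref{th:main}).
\item Over a commutative domain, the LSU factorization of any matrix of rank $r\ge1$ needs $O(n^2r^{\beta-2})$ ring operations and zero tests, and no division (Theorem~\ref{th:lsu}). We claim no depth bound in this case.
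\item The characteristic polynomial has circuits of size $O(n^\beta)$ and depth $O(\log^2 n)$ (Theorem~\ref{th:char}). Berkowitz conjectured these simultaneous bounds, up to logarithmic factors in the size; see \cite[Section 1]{Villard}, where the depth is left open.
\end{itemize}

The main idea is to store all leading minors in \emph{one} determinant with \emph{two} variables. We treat the binary digits $x_1,x_2,\dots$ of the order of the minor as unknowns, and arrange that $x_\ell$ occurs in only $O(n/2^\ell)$ rows. Then we deform the equations $x_\ell^2=x_\ell$ into
$$x_\ell^2=(1-\eps)x_\ell+\eps x_{\ell+1}.$$
For invertible $\eps$, the digit $x_\ell$ becomes a polynomial of degree $2^{\ell-1}$ in $x_1$, and its growing degree is balanced by its shrinking number of rows. At $\eps=0$ we recover the minors. The same parameter serves as Strassen's homotopy, since at $\eps=1$ every system that we must solve has a permutation matrix.

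To compute this determinant we follow the scheme of \cite{Villard}. The cyclic starting matrix, the halving of the dimension, and the use of exact initial terms together with a truncated recurrence come from that paper. We adapt the scheme to polynomial weights of unequal degrees, and we skip levels to reduce the depth. Deformations of triangular systems of equations were used earlier for fast multiplication in quotient algebras \cite{BCHS}.

\section{Initial statement of the problem}

Throughout, $R$ is a commutative ring with unit and $A\in R^{n\times n}$. We write $[i_1,\dots,i_k\mid j_1,\dots,j_k]$ for the minor of $A$ with these rows and columns, taken in this order. A star denotes the adjoint (adjugate) matrix.

Let $A_k$ be the leading $k\times k$ block of $A$, and put $\alpha_k=\det A_k$, $\alpha_0=1$. The fraction-free triangular factors of $A$ are
$$(L_0)_{ik}=[1,\dots,k-1,i\mid 1,\dots,k],$$
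$$(U_0)_{kj}=[1,\dots,k\mid 1,\dots,k-1,j].$$
Let row $k$ of $M_0$ be the last row of $A_k^*$, and let column $k$ of $W_0$ be the last column of $A_k^*$, both completed with zeros. Then
\begin{equation}\label{eq:basic}
\begin{gathered}
U_0=M_0A,\qquad L_0=AW_0,\\
M_0AW_0=\diag(\alpha_{k-1}\alpha_k).
\end{gathered}
\end{equation}
The first two identities are Laplace expansions. The third holds because $M_0L_0=U_0W_0$ is both lower and upper triangular.

{\bf Problem 1.} Compute $\alpha_1,\dots,\alpha_n$, $L_0,U_0,M_0,W_0$ and $A^*$ with additions, subtractions and multiplications only.

Now let $R$ be a domain and let $A$ have rank $r$. Following \cite{LSU}, an \emph{LSU factorization} is a system
\begin{equation}\label{eq:lsu}
A=LSU,\qquad L\widehat SM=I,\qquad W\widehat SU=I
\end{equation}
with $L,U,M,W\in R^{n\times n}$, where $L$ is lower triangular and $U$ is upper triangular. The matrix $S$ has $r$ nonzero entries $(\alpha_{k-1}\alpha_k)^{-1}$, at positions $(i_k,j_k)$ in distinct rows and columns. In this setting $\alpha_k$ means the nested minor $[i_1,\dots,i_k\mid j_1,\dots,j_k]$. Further, $\widehat S=(S+\bar S)/\alpha_r$, where $\bar S$ carries a unit block at the intersection of the zero rows and zero columns of $S$ and vanishes elsewhere. The columns of $L$ other than $i_1,\dots,i_r$, and the rows of $U$ other than $j_1,\dots,j_r$, are those of $I$.

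{\bf Problem 2.} Compute $L,U,M,W$, the positions $(i_k,j_k)$ and the minors $\alpha_k$ with ring operations and zero tests only.

\section{Preliminaries}

\subsection{Circuits and products}\label{sec:circuits}

A \emph{circuit} is a straight-line program with the binary operations $+,-,\times$ and the constants $0,1$. It can be run in every commutative ring. Its size is the number of operations, and its depth is the length of the longest chain of dependent operations.

We fix $2<\beta\le3$ and assume that $m\times m$ matrices can be multiplied by circuits of size $O(m^\beta)$ and depth $O(\log 2m)$. Any recursively applied bilinear algorithm gives such circuits. If they use constants from a ring $R_0$, our results hold for commutative $R_0$-algebras. The size bounds below do not use the assumption on depth.

A \emph{product of type $(m,a,\sigma)$} is a product of two matrices with $O(m)$ rows and columns, whose entries are polynomials of degree $O(a)$ in $z$ and $O(\sigma)$ in $t$. The bilinear algorithm of Cantor and Kaltofen \cite{CK} multiplies polynomials of degree less than $h$ over any ring, commutative or not, with $O(h\log^2 2h)$ operations and depth $O(\log 2h)$. By Kronecker substitution, a product of type $(m,a,\sigma)$ has size and depth
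\begin{equation}\label{eq:prod}
O\big(m^\beta a\sigma\log^2(2a\sigma)\big),\qquad O\big(\log(2ma\sigma)\big).
\end{equation}
If a square matrix $X$ vanishes at $z=t=0$, then
$$(I-X)^{-1}=(I+X)(I+X^2)(I+X^4)\cdots .$$
So this inverse is found modulo $(z^a,t^\sigma)$ with $O(\log 2a\sigma)$ such products.

We also use the theorem of Baur and Strassen \cite{BS} in the form given by Kaltofen and Singer \cite{KS}: \emph{if a polynomial has a circuit of size $s$ and depth $h$, then all its first partial derivatives together have a circuit of size $O(s)$ and depth $O(h)$.}

\subsection{Block Toeplitz systems}

The next property is the classical Newton iteration on displacement generators \cite{Pan}. According to \cite{Villard}, Giesbrecht's construction also uses such an iteration. We include a proof to show that no division occurs.

\begin{property}\label{pr:toeplitz}
Let $\cH$ be a block Toeplitz matrix over $R[t]$, with $d\times d$ blocks of order $m$, and let $\cH\equiv I\pmod t$. For an $md\times m$ matrix $b$, one can compute $\cH^{-1}b$ modulo $t^\sigma$ with $O(\log2\sigma)$ products of type $(m,d,\sigma)$.
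\end{property}
{\bf Proof.}
Let $Z$ be the nilpotent block down-shift and $Z_1$ the cyclic one. The matrix $Z_1\cH-\cH Z$ vanishes outside its first block row and last block column. So it equals $PQ$, where $P$ has $2m$ columns, $Q$ has $2m$ rows, and both can be read off from it. For $V=\cH^{-1}$ we get $VZ_1-ZV=(VP)(QV)$. Since $Z^d=0$, iteration gives
$$V=\sum_{i=0}^{d-1}Z^i(VP)(QV)Z_1^{-i-1}.$$

Suppose that $P'\equiv VP$ and $Q'\equiv QV$ modulo $t^s$. Then
$$V'=\sum_{i=0}^{d-1}Z^iP'Q'Z_1^{-i-1}\equiv V\pmod{t^s}.$$
The matrix $V'$ is the product of the block Toeplitz matrix with block columns $Z^iP'$ and the block circulant matrix with block rows $Q'Z_1^{-i-1}$. Hence
$$P''=P'+V'(P-\cH P'),\quad Q''=Q'+(Q-Q'\cH)V'$$
cost $O(1)$ products of type $(m,d,\sigma)$. They are correct modulo $t^{2s}$, because $VP-P''=(I-V'\cH)(VP-P')$, and similarly for $Q''$. We start from $P'=P$, $Q'=Q$, $s=1$, and return $V'b$ once $s\ge\sigma$.
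$\square$

\subsection{Rank profile and surrounding minors}

In this subsection $R$ is a domain. A \emph{corner} of a matrix is the submatrix formed by its first $i$ rows and first $j$ columns. The \emph{rank profile matrix} of $A$ is the unique $0/1$ matrix $E$, with at most one $1$ in each row and column, such that every corner of $E$ has the same rank as the corresponding corner of $A$ \cite{DPS}. It is the middle factor of the LEU factorization.

\begin{definition}
An ordering $(i_1,j_1),\dots,(i_r,j_r)$ of the positions of the ones of $E$ is {\bf admissible} if $i_h<i_k$ and $j_h<j_k$ together imply $h<k$.
\end{definition}

Fix such an ordering. Let $A'$ be the $r\times r$ matrix with entries $A'_{hk}=A_{i_hj_k}$, and let $\alpha_k=\det A'_k$. Let $\Omega_k$ be the $n\times n$ matrix that carries $(A'_k)^*$ in rows $j_1,\dots,j_k$ and columns $i_1,\dots,i_k$, and zeros elsewhere. Put $A^{(0)}=A$ and
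\begin{equation}\label{eq:surround}
A^{(k)}=\alpha_kA-A\Omega_kA .
\end{equation}
Expansion along the last row and column shows that entry $(i,j)$ of $A^{(k)}$ is the surrounding minor $[i_1,\dots,i_k,i\mid j_1,\dots,j_k,j]$ (see \cite[Theorem 2]{LSU}). Let $l_k$ be column $j_k$ of $A^{(k-1)}$, and let $u_k$ be its row $i_k$. The following facts are standard; compare \cite{DPS}.

\begin{property}\label{pr:profile}
Each $\alpha_k$ is nonzero. The first nonzero entry of $l_k$ is in position $i_k$, and that of $u_k$ is in position $j_k$. The rank profile matrix of $A^{(k)}$ is $E$ with its first $k$ ones removed. Finally,
\begin{equation}\label{eq:sum}
A=\sum_{k=1}^r\frac{l_ku_k}{\alpha_{k-1}\alpha_k}.
\end{equation}
\end{property}
{\bf Proof.}
We use induction on $k$. By admissibility, $(i_k,j_k)$ is the only remaining $1$ of $E$ in the $i_k\times j_k$ corner. So this corner of $A^{(k-1)}$ has rank one, and it becomes zero when its last row or its last column is deleted. Its only nonzero entry is therefore the last one, which equals $\alpha_k$. This proves the first two assertions.

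Since $A^{(k-1)}/\alpha_{k-1}$ is a Schur complement, one more elimination step gives
$$\frac{A^{(k)}}{\alpha_k}=\frac{A^{(k-1)}}{\alpha_{k-1}}-\frac{l_ku_k}{\alpha_{k-1}\alpha_k}.$$
This step adds multiples of row $i_k$ to later rows and multiples of column $j_k$ to later columns, which preserves the ranks of all corners. It then erases the isolated entry $(i_k,j_k)$. This proves the third assertion. In particular $A^{(r)}=0$, and (\ref{eq:sum}) follows by summation.
$\square$

\section{Statement of the problem}

\subsection{General statement of the problem}

Let $N=2^p$, $p\ge1$. An index $i\in\{1,\dots,N-1\}$ has \emph{level} $\ell$ if it is an odd multiple of $2^{\ell-1}$. There are $N/2^\ell$ indices of level $\ell$, for $\ell=1,\dots,p$. For $x=(x_1,\dots,x_p)$, let $\Lambda(x)$ be the diagonal matrix of order $N-1$ that has $x_\ell$ at every index of level $\ell$.

\begin{definition}
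The {\bf dyadic minors} of a matrix $B$ of order $N-1$ are the $N$ elements
$$\det\big(I-\Lambda(x)B\big),\qquad x\in\{0,1\}^p.$$
\end{definition}

These are the principal minors of $I-B$ whose index sets are unions of levels. The general problem is to compute all of them by a circuit. We now show that it contains Problem 1.

\subsection{Leading minors as dyadic minors}

\begin{theorem}\label{th:switch}
Let $n=2^q\ge2$ and $A\in R^{n\times n}$. With $O(n^2)$ subtractions and $O(1)$ products of $n\times n$ matrices, one can form a matrix $B$ of order $8n-1$ whose dyadic minors include $\det A_k$ for all $k<n$.
\end{theorem}
{\bf Proof.}
Write $k=\sum_{\ell=1}^q s_\ell2^{q-\ell}$ with binary digits $s_\ell$, and let $\Pi_k=\diag(I_k,0)$. We first describe a linear network that computes $\Pi_kv$ for a column $v=v^{(0)}$ of length $n$.

For $\ell=1,\dots,q$, split $v^{(\ell-1)}$ into an upper half $v'$ and a lower half $v''$, and put
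$$a_\ell=s_\ell(v''-v'),\quad b_\ell=s_\ell v',\quad v^{(\ell)}=v'+a_\ell .$$
Then put $y^{(q)}=0$ and, for $\ell=q,\dots,1$,
$$c_\ell=s_\ell y^{(\ell)},\qquad
y^{(\ell-1)}=\begin{bmatrix}y^{(\ell)}-c_\ell+b_\ell\\ c_\ell\end{bmatrix}.$$
If $s_\ell=0$, then $v^{(\ell)}=v'$, and $y^{(\ell-1)}$ is $y^{(\ell)}$ followed by zeros. If $s_\ell=1$, then $v^{(\ell)}=v''$, and $y^{(\ell-1)}$ is $v'$ followed by $y^{(\ell)}$. By downward induction, $y^{(\ell)}$ agrees with $v^{(\ell)}$ in its first $\sum_{h>\ell}s_h2^{q-h}$ entries and is zero elsewhere. So $y^{(0)}=\Pi_kv$.

Let $g$ be the column formed by $a_1,b_1,\dots,a_q,b_q$, $c_q,\dots,c_1$, in this order. After substituting for the vectors $v^{(\ell)}$ and $y^{(\ell)}$, the equations read
$$g=\Lambda'(K_1v+K_2g),\qquad y^{(0)}=K_3g .$$
Here $\Lambda'$ is diagonal and contains the digit $s_\ell$ in $3n/2^\ell$ places. The matrices $K_1,K_2,K_3$ have entries $0,\pm1$ and do not depend on $k$, and $K_2$ is strictly lower triangular. Hence $\det(I-\Lambda'K_2)=1$ and $\Pi_k=K_3(I-\Lambda'K_2)^{-1}\Lambda'K_1$. For
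$$B'=\begin{bmatrix}0&(I-A)K_3\\K_1&K_2\end{bmatrix},$$
the Schur complement formula gives
$$\det\big(I-\diag(I,\Lambda')B'\big)=\det\big(I+(A-I)\Pi_k\big)=\det A_k.$$

Take $N=8n$. Assign the first $n$ indices of $B'$ to indices of level $1$. Assign the $3n/2^\ell$ indices that carry $s_\ell$ to indices of level $\ell+1$, of which there are $4n/2^\ell$. Fill the unused rows and columns with zeros, and call the result $B$. Its dyadic minor at $x=(1,s_1,\dots,s_q,0,0)$ is $\det A_k$.
$\square$

To get all leading minors of a matrix of any order, we first pad it with zeros to the least power of two that exceeds its order.

\subsection{From leading minors to triangular factors}\label{sec:factors}

For $n\times s$ matrices $X,Y$ with columns $X_h,Y_h$, and for $0\le k\le s$, the determinant $\det(A+\sum_{h\le k}X_hY_h^T)$ is the leading minor of order $n+k$ of
\begin{equation}\label{eq:updates}
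\begin{bmatrix}A&X\\-Y^T&I_s\end{bmatrix}.
\end{equation}
So leading minors give the determinants along any sequence of rank-one updates.

Let $a_1,\dots,a_n$ be the columns of $A$, and let $y_1,\dots,y_n$ be columns of new variables $y_{ik}$. Start from $I$. For $k=1,\dots,n$, replace column $k$ first by $y_k$ and then by $a_k$. These are $2n$ rank-one updates. Therefore
\begin{equation}\label{eq:f}
\begin{aligned}
f&=\sum_{k=1}^n\det[a_1,\dots,a_{k-1},y_k,e_{k+1},\dots,e_n]\\
&=\sum_{k=1}^n\sum_{i=1}^k(M_0)_{ki}\,y_{ik}
\end{aligned}
\end{equation}
is a sum of $n$ leading minors of one matrix of order $3n$. Its partial derivatives in the variables $y_{ik}$ are the entries of $M_0$. The same construction for $A^T$ gives $W_0^T$, and then (\ref{eq:basic}) gives $L_0$ and $U_0$. The entries of $A^*$ are the partial derivatives of $\alpha_n$.

\section{Construction of a dichotomous recursion without divisions}

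\subsection{One determinant for all dyadic minors}

Let $B$ have order $N-1$. Let $C$ be the cyclic permutation matrix of order $N$, with $C_{i,i+1}=C_{N,1}=1$, and let $C'$ be its leading block of order $N-1$.

\begin{definition}
Polynomials $\eta_1,\dots,\eta_p\in\mathbb Z[z,t]$ form a {\bf system of weights} if, for every $\ell$:
\begin{itemize}
\item $z$ divides $\eta_\ell$, and $\delta_\ell=\deg_z\eta_\ell\le2^{\ell-1}$;
\item $\eta_\ell(z,0)=z^{\delta_\ell}$;
\item the coefficient of $z^j$ in $\eta_\ell$ has degree at most $(\ell-1)j$ in $t$.
\end{itemize}
For such a system we put
$$\Delta(z,t)=\det\big(I-\Lambda(\eta)(C'+tB)\big).$$
\end{definition}

For the dyadic minors we choose
\begin{equation}\label{eq:eta}
\eta_1=z,\qquad \eta_{\ell+1}=(1+t)^2\eta_\ell^2-t\eta_\ell .
\end{equation}
The three conditions hold by induction, with $\delta_\ell=2^{\ell-1}$. For the last one, note that $\eta_\ell^2$ contains only powers $z^j$ with $j\ge2$.

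Put $\xi_\ell=(1+t)\eta_\ell$ for $\ell\le p+1$, and $\xi^J=\prod_{\ell\in J}\xi_\ell$ for $J\subseteq\{1,\dots,p\}$. We regard these as polynomials in $z$ over the ring $R'=R[t]/(t^{2N+1})$. Their leading coefficients are powers of the unit $1+t$. The $\xi^J$ have degrees $0,1,\dots,N-1$, each once, and $\xi_{p+1}$ has degree $N$. So there are unique elements $\gamma_J\in R'$ with
\begin{equation}\label{eq:expand}
\Delta\equiv\sum_J\gamma_J\,\xi^J\pmod{\xi_{p+1}}.
\end{equation}

\begin{theorem}\label{th:decode}
Take the weights (\ref{eq:eta}), and let $\bar\gamma_J$ be the coefficient of $t^{2N}$ in $(1+t)^{2N}\gamma_J$. Then for all $x\in\{0,1\}^p$,
\begin{equation}\label{eq:decode}
\det\big(I-\Lambda(x)B\big)=\sum_{J\subseteq\{\ell\,:\,x_\ell=1\}}\bar\gamma_J .
\end{equation}
\end{theorem}
{\bf Proof.}
Let $x_1,\dots,x_p,\eps$ be variables, and consider
$$\Phi=\det\Big(I-\Lambda(x)\big(\eps C'+(1-\eps)B\big)\Big).$$
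The total degree of $\Phi$ is less than $2N$. Put $x_{p+1}=0$ and
$$g_\ell=x_\ell^2-(1-\eps)x_\ell-\eps x_{\ell+1},\qquad \ell=1,\dots,p.$$
In a monomial divisible by $x_\ell^2$, replace this factor by $(1-\eps)x_\ell+\eps x_{\ell+1}$. This lowers the degree in $x$ and does not raise the total degree. After finitely many replacements we obtain
\begin{equation}\label{eq:phi}
\Phi\equiv\sum_Jc_J(\eps)\prod_{\ell\in J}x_\ell\pmod{g_1,\dots,g_p},
\end{equation}
where the $c_J\in R[\eps]$ have degree less than $2N$. We specialize (\ref{eq:phi}) in two ways.

First take $\eps=0$ and $x\in\{0,1\}^p$. All $g_\ell$ vanish, and we get (\ref{eq:decode}) with $c_J(0)$ in place of $\bar\gamma_J$.

Next take $\eps=(1+t)^{-1}\in R'$ and $x_\ell=\xi_\ell$ for $\ell\le p$. Since $(1+t)(1-\eps)=t$, the polynomial $\Phi$ becomes $\Delta$. By (\ref{eq:eta}),
$$\eps\,\xi_{\ell+1}=\xi_\ell^2-(1-\eps)\xi_\ell .$$
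So $g_\ell$ becomes zero for $\ell<p$, and $g_p$ becomes $\eps\xi_{p+1}$. The uniqueness in (\ref{eq:expand}) now gives $\gamma_J=c_J((1+t)^{-1})$. Writing $c_J=\sum_jc_{J,j}\eps^j$, we have
$$(1+t)^{2N}\gamma_J=\sum_{j=0}^{2N-1}c_{J,j}(1+t)^{2N-j}.$$
The coefficient of $t^{2N}$ on the right is $c_{J,0}=c_J(0)$.
$\square$

The elements $\gamma_J$ are found by dichotomy. The remainder of $\Delta$ modulo $\xi_{p+1}$ is the sum in (\ref{eq:expand}). Its quotient by $\xi_p$ collects the terms with $p\in J$, and its remainder collects the others. We split both parts by $\xi_{p-1}$, and so on down to $\xi_1$.

No division in $R$ is involved. The reversal of $\xi_\ell$ in $z$ equals $1$ at $z=t=0$, so it can be inverted as in Section~\ref{sec:circuits}. Given this inverse, a quotient and a remainder cost two polynomial products.

\subsection{Elimination by levels}

We now compute $\Delta$ for an arbitrary system of weights. Put
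$$G_0=C+t\diag(B,0).$$
For $0\le\ell\le p$, let $\cK_\ell$ be the set of the $m_\ell=N/2^\ell$ multiples of $2^\ell$ in $\{1,\dots,N\}$. Its complement consists of the indices of level at most $\ell$.

Let $G$ be a square matrix over $R[t][[z]]$ whose index set is split into $\cK$ and $\cE$, with $N\in\cK$. Write $\Lambda_\cE$ for the block of $\Lambda(\eta)$ on $\cE$. The result of \emph{eliminating} $\cE$ from $G$ is
\begin{equation}\label{eq:elim}
G_{\cK\cK}+G_{\cK\cE}(I-\Lambda_\cE G_{\cE\cE})^{-1}\Lambda_\cE G_{\cE\cK}.
\end{equation}
The inverse exists because $z$ divides $\Lambda_\cE$. Let $G_\ell$ be obtained from $G_0$ by eliminating the complement of $\cK_\ell$.

Expanding the inverse shows that entry $(i,j)$ of $G_\ell$ is a sum over the walks from $i$ to $j$, of positive length, whose inner vertices lie outside $\cK_\ell$. Each edge of a walk contributes the corresponding entry of $G_0$ as a factor, and each inner vertex of level $h$ contributes $\eta_h$. For $\ell'>\ell$, cut the walks that define $G_{\ell'}$ at their vertices in $\cK_\ell$. This shows that $G_{\ell'}$ is obtained from $G_\ell$ by eliminating $\cK_\ell\setminus\cK_{\ell'}$.

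Fix $\ell\ge1$, write $G_\ell=\sum_{j\ge0}H_jz^j$, and put
$$m=m_\ell,\qquad d=d_\ell=\sum_{h=1}^\ell2^{\ell-h}\delta_h\le\ell\,2^{\ell-1}.$$

\begin{property}\label{pr:series}
The coefficients $H_j$ have the following properties.

(a) $\deg_tH_j\le\ell j+1$.

(b) At $t=0$ the matrix $H_d$ is a permutation matrix, and $H_j=0$ for $j\ne d$.

(c) There are matrices $X,T,Y$ over $R[t]$, with $T$ of order $md$, such that $H_j=XT^{j-1}Y$ for $j\ge1$. If $\ell=p$, then also $\det(I-zT)=\Delta$.
\end{property}
{\bf Proof.}
(a) A walk that contributes to $z^j$ has at most $j$ inner vertices. Its edges contribute degree at most $j+1$ in $t$, and its inner vertices contribute at most $(\ell-1)j$.

(b) At $t=0$ we have $G_0=C$. The only walk from $i\in\cK_\ell$ with nonzero weight follows the cycle to the next element of $\cK_\ell$. It passes $2^{\ell-h}$ vertices of each level $h\le\ell$, so its weight is $z^d$.

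(c) Let $Z$ be the nilpotent down-shift of order $\delta$. Then
$$\sum_{j=1}^{\delta}a_jz^j=z\,(a_1,\dots,a_\delta)(I-zZ)^{-1}e_1 .$$
Let $\cK=\cK_\ell$ and let $\cE$ be its complement. Applying this formula to each diagonal entry of $\Lambda_\cE$ and taking the direct sum, we get
$$\Lambda_\cE=zX_0\Theta Y_0,\qquad\Theta=(I-zT_0)^{-1},$$
where $T_0$ is strictly triangular of order $\sum_{h\le\ell}(N/2^h)\delta_h=md$. With the blocks of $G=G_0$, put
$$T=T_0+Y_0G_{\cE\cE}X_0,\quad X=G_{\cK\cE}X_0,\quad Y=Y_0G_{\cE\cK}.$$
Then $I-zT=\Theta^{-1}(I-z\Theta Y_0G_{\cE\cE}X_0)$. The identities $Q(I-PQ)^{-1}=(I-QP)^{-1}Q$ and $\det(I-PQ)=\det(I-QP)$, with $Q=X_0$, give
$$zX_0(I-zT)^{-1}Y_0=(I-\Lambda_\cE G_{\cE\cE})^{-1}\Lambda_\cE,$$
$$\det(I-zT)=\det(I-\Lambda_\cE G_{\cE\cE}).$$
By the first equality, $G_\ell=G_{\cK\cK}+zX(I-zT)^{-1}Y$. For $\ell=p$, the right side of the second equality is $\Delta$.
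$\square$

\begin{theorem}\label{th:rec}
The block Toeplitz system
\begin{equation}\label{eq:system}
\sum_{j=1}^dH_{d+i-j}D_j=-H_{d+i},\qquad i=1,\dots,d,
\end{equation}
has a unique solution over $R[[t]]$. For $D=I+\sum_{j=1}^dD_jz^j$, the matrix $\Gamma=G_\ell D$ is a polynomial of degree at most $d$ in $z$. If $\ell=p$, then $D=\Delta$.
\end{theorem}
{\bf Proof.}
By Property~\ref{pr:series}(b), the matrix $\cH$ of the system is a block diagonal permutation matrix at $t=0$. So it is invertible over $R[[t]]$. By (c), $\cH=\mathcal O\mathcal C$, where $\mathcal O$ has block rows $XT^{i-1}$ and $\mathcal C$ has block columns $T^{d-j}Y$. Both factors are square of order $md$, so both are invertible. Hence (\ref{eq:system}) is equivalent to
$$T^dY+\sum_{j=1}^dT^{d-j}YD_j=0.$$
Multiplying on the left by $XT^{k-d-1}$, we see that the coefficient of $z^k$ in $G_\ell D$ vanishes for every $k>d$.

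If $\ell=p$, then $m=1$ and $T$ has order $d$. By the Cayley--Hamilton theorem, the coefficients of $\det(I-zT)=\Delta$ satisfy the last equation. By uniqueness they are the $D_j$.
$\square$

Thus the polynomials $H_0,\dots,H_{2d}$ determine $G_\ell=\Gamma D^{-1}$ to any precision in both variables. After a fixed permutation of its rows, the system (\ref{eq:system}) satisfies the hypothesis of Property~\ref{pr:toeplitz}.

We also note that $\deg_z\Delta\le d_p$ and $\deg_t\Delta\le pd_p$. The second bound follows from the first, because the coefficient of $z^j$ in any entry of $\Lambda(\eta)(C'+tB)$ has degree at most $pj$ in $t$.

\subsection{Matrices of arbitrary rank}\label{sec:rank}

Let $R$ be a domain, and suppose that an admissible ordering is known. Solve Problem 1 for the $r\times r$ matrix $A'$. Let $\mu_k$ be row $k$ of its matrix $M_0$, placed in positions $i_1,\dots,i_r$ of a zero row of length $n$. Let $\nu_k$ be column $k$ of its matrix $W_0$, placed in positions $j_1,\dots,j_r$ of a zero column. For $k=1,\dots,r$ put
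\begin{equation}\label{eq:pivot}
\begin{aligned}
Le_{i_k}&=A\nu_k,& e_{j_k}^TU&=\mu_kA,\\
We_{i_k}&=\alpha_r\nu_k,& e_{j_k}^TM&=\alpha_r\mu_k .
\end{aligned}
\end{equation}
For every position $(i,j)$ with $\bar S_{ij}=1$ put
\begin{equation}\label{eq:nonpivot}
\begin{aligned}
Le_i&=e_i,& We_i&=(\alpha_rI-\Omega_rA)e_j,\\
e_j^TU&=e_j^T,& e_j^TM&=e_i^T(\alpha_rI-A\Omega_r).
\end{aligned}
\end{equation}

\begin{theorem}\label{th:assemble}
Formulas (\ref{eq:pivot}) and (\ref{eq:nonpivot}) define an LSU factorization of $A$.
\end{theorem}
{\bf Proof.}
By Laplace expansion, $A\nu_k=l_k$ and $\mu_kA=u_k$. So Property~\ref{pr:profile} shows that $L$ is lower triangular, $U$ is upper triangular and $A=LSU$.

The other two equations in (\ref{eq:lsu}) are equivalent to $ML=UW=\widehat S^{-1}$. Row $j_k$ of $\widehat S^{-1}$ is $\alpha_r\alpha_{k-1}\alpha_ke_{i_k}^T$. If $\bar S_{ij}=1$, then row $j$ of $\widehat S^{-1}$ is $\alpha_re_i^T$.

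By (\ref{eq:basic}) for $A'$, the product $\mu_kA\nu_h$ equals $\alpha_{k-1}\alpha_k$ for $h=k$ and zero otherwise. Also $\mu_ke_{i'}=0$ for $i'\notin\{i_1,\dots,i_r\}$. This verifies row $j_k$ of $ML$.

Now let $\bar S_{ij}=1$. Since $(\alpha_rI-A\Omega_r)A=A^{(r)}=0$, row $j$ of $M$ annihilates all columns $A\nu_h$. For $i'\notin\{i_1,\dots,i_r\}$ we have $\Omega_re_{i'}=0$, so the product of this row with $e_{i'}$ is $\alpha_re_i^Te_{i'}$. This verifies row $j$ of $ML$. The proof for $UW$ is the transpose of this one.
$\square$

It remains to find the ordering. For this we pad $A$ with zeros so that $n$ is a power of two, and we visit the quadrants in the order $11,21,12,22$, as in \cite{LSU}. Applied recursively, this order is admissible.

Suppose that we have listed the $k$ ones of $E$ that lie in the earlier quadrants. Form $A^{(k)}$ by (\ref{eq:surround}). By Property~\ref{pr:profile}, the quadrants of $A^{(k)}$ that lie in the corner ending with the current quadrant, other than the current one, are zero. So the rank profile matrix of the current quadrant of $A^{(k)}$ is the current quadrant of $E$. We find its ones by a recursive call. The call returns only positions, so the common factors that accumulate in its entries never have to be divided out.

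\section{Algorithm of LSU factorization without divisions}

Fix a constant $\theta$ with $1<\theta<\beta/2$. The first three procedures below are circuits, since their control depends only on the dimension.

\medskip\noindent
$\mathbf{DET}(B,\eta)$. {\bf Input:} $B$ of order $2^p-1$ and a system of weights. {\bf Output:} $\Delta$.

\noindent{\bf (1)} $\ell=0$; $G=G_0$.

\noindent{\bf (2)} While $\ell<p$, put
$$\ell'=\min(p,\lfloor\theta\ell\rfloor+1),$$
$$a=2d_{\ell'}+1,\qquad\sigma=2\ell'd_{\ell'}+2,$$
and do the following modulo $(z^a,t^\sigma)$.

(2.1) If $\ell>0$, solve (\ref{eq:system}) for $D$, put $\Gamma=GD\bmod z^{d_\ell+1}$, and replace $G$ by $\Gamma D^{-1}$.

(2.2) Eliminate $\cK_\ell\setminus\cK_{\ell'}$ from $G$ by (\ref{eq:elim}); $\ell=\ell'$.

\noindent{\bf (3)} Solve (\ref{eq:system}) modulo $t^{pd_p+1}$ and return $D$.

\medskip\noindent
$\mathbf{MINORS}(A)$. {\bf Input:} $A\in R^{n\times n}$. {\bf Output:} all leading principal minors.

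\noindent{\bf (1)} Pad $A$ and form $B$ as in Theorem~\ref{th:switch}.

\noindent{\bf (2)} Compute the polynomials (\ref{eq:eta}); $\Delta=\mathbf{DET}(B,\eta)$.

\noindent{\bf (3)} Find the $\gamma_J$ of (\ref{eq:expand}) by dichotomy, and return the required sums (\ref{eq:decode}).

\medskip\noindent
$\mathbf{FACTORS}(A)$. {\bf Input:} $A\in R^{n\times n}$. {\bf Output:} the solution of Problem 1.

\noindent{\bf (1)} Use $\mathbf{MINORS}$ for $\alpha_1,\dots,\alpha_n$ and for the polynomials (\ref{eq:f}) of $A$ and $A^T$.

\noindent{\bf (2)} Apply the Baur--Strassen theorem to these two polynomials and to $\alpha_n$, and set all $y_{ik}=0$. This gives $M_0,W_0,A^*$.

\noindent{\bf (3)} $L_0=AW_0$; $U_0=M_0A$.

\medskip\noindent
$\mathbf{PIVOTS}(A)$. {\bf Input:} $A$ over a domain, of order a power of two. {\bf Output:} an admissible ordering.

\noindent{\bf (1)} If $A=0$, return the empty list. Otherwise, if $A$ has order $1$, return the position $(1,1)$.

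\noindent{\bf (2)} Start with the empty list. For each of the quadrants $11,21,12,22$, form (\ref{eq:surround}) for the current list, using $\mathbf{FACTORS}$ for the determinant and the adjoint. Call $\mathbf{PIVOTS}$ on this quadrant of the result, shift the returned positions to the quadrant, and append them to the list.

\medskip\noindent
$\mathbf{LSU}(A)$. {\bf Input:} $A\ne0$ over a domain. {\bf Output:} the solution of Problem 2.

\noindent{\bf (1)} Call $\mathbf{PIVOTS}$ on the padded matrix and form $A'$.

\noindent{\bf (2)} Call $\mathbf{FACTORS}(A')$ and apply (\ref{eq:pivot}) and (\ref{eq:nonpivot}).

\medskip
To verify $\mathbf{DET}$, we show that after each pass $G$ equals $G_\ell\bmod z^{2d_\ell+1}$, with nothing lost by the truncation in $t$. Initially $G=G_0$ is known in full. Suppose that the claim holds for some $\ell>0$. Then the system (\ref{eq:system}) is known exactly, so it can be solved to the new, higher precision $t^\sigma$. By Theorem~\ref{th:rec}, step (2.1) gives $G_\ell$ modulo $(z^a,t^\sigma)$. In every pass, step (2.2) therefore gives $G_{\ell'}$ modulo $(z^a,t^\sigma)$. By Property~\ref{pr:series}(a), the first $a$ coefficients of $G_{\ell'}$ have degree less than $\sigma$ in $t$, so they are exact. Step (3) returns $\Delta$ by Theorem~\ref{th:rec}, since $\deg_t\Delta\le pd_p$.

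The correctness of the other procedures follows from Theorems \ref{th:switch} and \ref{th:decode} and from Sections \ref{sec:factors} and \ref{sec:rank}.

\section{Complexity}

\subsection{Size and depth over a commutative ring}

\begin{theorem}\label{th:det}
Given any system of weights, $\mathbf{DET}$ is a circuit of size $O(N^\beta)$ and depth $O(\log^2N)$.
\end{theorem}
{\bf Proof.}
In the pass from $\ell$ to $\ell'$ we have $d_\ell\le a=O(\ell'2^{\ell'})$ and $\sigma=O(\ell'^{\,2}2^{\ell'})$. The pass solves at most one block Toeplitz system, inverts at most two matrices that equal $I$ at $z=0$, and performs a bounded number of other products. By Section~\ref{sec:circuits} and Property~\ref{pr:toeplitz}, this takes $O(\ell')$ products of type $(m_\ell,a,\sigma)$. By (\ref{eq:prod}) and $\ell'\le\theta\ell+1$, the size of the pass is
$$O\big(m_\ell^\beta\,4^{\ell'}\ell'^{\,6}\big)=O\big(N^\beta\,2^{-(\beta-2\theta)\ell}(\ell+1)^6\big).$$
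Since $\beta>2\theta$, these bounds sum to $O(N^\beta)$.

Each product has depth $O(p)$, so the pass has depth $O(\ell'p)$. In every pass, except possibly the last, we have $\ell'>\theta\ell$. So the values of $\ell'$ sum to $O(p)$, and the total depth is $O(p^2)$.

Step (3) has size $N^2p^{O(1)}=O(N^\beta)$ and depth $O(p^2)$.
$\square$

\begin{theorem}\label{th:main}
Let $\beta>2$ be as in Section~\ref{sec:circuits}. For every $n\ge2$ there is a circuit of size $O(n^\beta)$ and depth $O(\log^2n)$ that solves Problem 1 over every commutative ring. Conversely, any circuit for Problem 1 in order $3n$ multiplies two $n\times n$ matrices.
\end{theorem}
{\bf Proof.}
In $\mathbf{MINORS}$ we have $N\le16n$. Step (1) has size $O(n^\beta)$ and depth $O(\log n)$. The polynomials $\eta_1,\dots,\eta_{p+1}$ take $O(p)$ successive products of type $(1,N,pN)$. The call to $\mathbf{DET}$ is covered by Theorem~\ref{th:det}.

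In step (3), the reversals of all $\xi_\ell$ are inverted in parallel, each with $O(p)$ products of type $(1,pN,N)$. The reduction modulo $\xi_{p+1}$ takes two more such products. The round that splits by $\xi_\ell$ treats $2^{p-\ell}$ polynomials in parallel, each with two products of type $(1,2^\ell,N)$. The power $(1+t)^{2N}$ takes $p+1$ squarings, and the $\bar\gamma_J$ take $N$ parallel products of type $(1,1,N)$. The sums (\ref{eq:decode}) take at most $N^2$ additions in depth $p$. All this work has size $N^2p^{O(1)}$ and depth $O(p^2)$.

So $\mathbf{MINORS}$ has size $O(n^\beta)$ and depth $O(\log^2n)$. The procedure $\mathbf{FACTORS}$ calls it three times, in orders at most $3n$, applies the Baur--Strassen theorem three times, and performs two matrix products. It therefore satisfies the same bounds.

For the converse, take
$$A=\begin{bmatrix}I&X&0\\0&I&Y\\0&0&I\end{bmatrix}.$$
Then $W_0=A^{-1}$, and its upper right block is $XY$.
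$\square$

\begin{theorem}\label{th:char}
Let $\beta>2$ be as in Section~\ref{sec:circuits}, and let $n\ge2$. The following hold over every commutative ring.

(a) The characteristic polynomial of an $n\times n$ matrix has a circuit of size $O(n^\beta)$ and depth $O(\log^2n)$.

(b) Given an $n\times n$ matrix and a sequence of $s$ rank-one updates, each specified by two vectors, the determinants after all the updates are computed by a circuit of size $O(n^\beta+sn^{\beta-1})$.
\end{theorem}
{\bf Proof.}
(a) Apply Theorem~\ref{th:det} with $B=\diag(A,0)$ and $\eta_1=\dots=\eta_p=z$. Then $\Delta=\det(I-zC'-ztB)$. The coefficient of $z^jt^j$ in $\Delta$ is the coefficient of $y^j$ in $\det(I-yA)$.

(b) Split the updates into groups of at most $n$. One matrix product leads from the starting matrix of a group to that of the next. For each group, apply $\mathbf{MINORS}$ to (\ref{eq:updates}).
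$\square$

\subsection{The number of operations over a domain}

\begin{theorem}\label{th:lsu}
Let $\beta>2$ be as in Section~\ref{sec:circuits}, let $R$ be a commutative domain, and let $A\in R^{n\times n}$ have rank $r\ge1$. The procedure $\mathbf{LSU}$ computes an LSU factorization of $A$ with $O(n^2r^{\beta-2})$ additions, subtractions, multiplications and zero tests in $R$.
\end{theorem}
{\bf Proof.}
Consider a call of $\mathbf{PIVOTS}$ on a matrix of order $m$ and rank $\rho\ge1$. Apart from its recursive calls, it computes $O(1)$ adjoints of order at most $\rho$ and $O(1)$ products with inner dimension at most $\rho$. By Theorem~\ref{th:main}, this costs $O(m^2\rho^{\beta-2})$. A call on a zero matrix costs $m^2$ tests, which we charge to its parent.

We may assume that $n$ is a power of two. There are at most $q=(n/m)^2$ calls of order $m$. Their ranks sum to at most $r$, since they find disjoint sets of ones of $E$. By concavity, their total cost is of order at most
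$$m^2q\,(r/q)^{\beta-2}=n^2r^{\beta-2}(m/n)^{2(\beta-2)}.$$
The sum over $m=n,n/2,\dots,1$ is $O(n^2r^{\beta-2})$.

The call $\mathbf{FACTORS}(A')$ costs $O(r^\beta)$. Formulas (\ref{eq:pivot}) and (\ref{eq:nonpivot}) require $O(1)$ products with inner dimension $r$ and $O(n^2)$ further operations.
$\square$

As in \cite{LSU}, this theorem counts operations in $R$ and does not measure the size of the operands. The entries tested inside $\mathbf{PIVOTS}$ are iterated minors, for which we have only the degree bound $n^{O(\log n)}$ in the entries of $A$. None of them is used in computing the factors.

\section{Examples}

\subsection{Decoding the dyadic minors}

Let $p=2$, so that $\Lambda(x)=\diag(x_1,x_2,x_1)$, and take
$$B=\begin{bmatrix}0&0&1\\0&2&0\\3&0&0\end{bmatrix},\qquad
C'+tB=\begin{bmatrix}0&1&t\\0&2t&1\\3t&0&0\end{bmatrix}.$$
With $\eta_1=z$ and $\eta_2=(1+t)^2z^2-tz$ we get
$$\Delta=1-2t\eta_2-3t^2\eta_1^2+(6t^3-3t)\eta_1^2\eta_2 .$$
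Put $\eps=(1+t)^{-1}$, $w=1-\eps$ and $\kappa=6w^3-3w\eps^2$. Then
$$\Delta=1-2w\xi_2-3w^2\xi_1^2+\kappa\xi_1^2\xi_2 .$$
We have $\xi_1^2=w\xi_1+\eps\xi_2$, and $\xi_2^2\equiv w\xi_2$ modulo $\xi_3$. So the expansion (\ref{eq:expand}) is
$$1-3w^3\xi_1+(\kappa w\eps-3w^2\eps-2w)\xi_2+\kappa w\,\xi_1\xi_2 .$$
The elements $\bar\gamma_J$ are the constant terms of these four polynomials in $\eps$, namely $1,-3,-2,6$. The sums (\ref{eq:decode}) are $1,-2,-1,2$. These are the principal minors of $I-B$ on the sets $\emptyset$, $\{1,3\}$, $\{2\}$ and $\{1,2,3\}$.

\subsection{A singular matrix}

For the matrix $A$ of the example in \cite{LSU}, the procedure $\mathbf{PIVOTS}$ returns $(2,1),(4,2),(1,3)$:
$$A=\begin{bmatrix}0&0&3&0\\2&0&1&0\\0&0&0&0\\1&4&0&1\end{bmatrix},\qquad
A'=\begin{bmatrix}2&0&1\\1&4&0\\0&0&3\end{bmatrix}.$$
Then $\mathbf{FACTORS}(A')$ gives $(\alpha_1,\alpha_2,\alpha_3)=(2,8,24)$ and
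$$M_0=\begin{bmatrix}1&0&0\\-1&2&0\\0&0&8\end{bmatrix},\qquad
W_0=\begin{bmatrix}1&0&-4\\0&2&1\\0&0&8\end{bmatrix}.$$
So $S_{21}=1/2$, $S_{42}=1/16$ and $S_{13}=1/192$. Formulas (\ref{eq:pivot}) and (\ref{eq:nonpivot}) give
$$L=\begin{bmatrix}24&0&0&0\\0&2&0&0\\0&0&1&0\\0&1&0&8\end{bmatrix},\quad
U=\begin{bmatrix}2&0&1&0\\0&8&-1&2\\0&0&24&0\\0&0&0&1\end{bmatrix},$$
$$M=\begin{bmatrix}0&24&0&0\\0&-24&0&48\\192&0&0&0\\0&0&24&0\end{bmatrix},$$
$$W=\begin{bmatrix}-96&24&0&0\\24&0&-6&48\\192&0&0&0\\0&0&24&0\end{bmatrix}.$$
These four matrices agree with those found in \cite{LSU} by means of exact divisions.

\section{Conclusion}

Divisions do not lower the exponent of fraction-free triangular factorization. For every $\beta>2$ as in Section~\ref{sec:circuits}, there are three situations to compare.

(1) If $R$ is a domain with efficient exact division, the algorithm of \cite{LSU} remains the natural sequential method. Our constants are much larger, and we have not tried to reduce them.

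(2) If $R$ is a domain in which only ring operations and a zero test are available, Theorem~\ref{th:lsu} gives the whole factorization within the cost of one matrix product, up to a constant factor. The search for the pivots is the only adaptive part.

(3) If $R$ is an arbitrary commutative ring and the order of the pivots is prescribed, Theorem~\ref{th:main} gives all the nested minors and the triangular factors by one fixed circuit of size $O(n^\beta)$ and depth $O(\log^2n)$.

Berkowitz's algorithm also produces the characteristic polynomials of all the blocks $A_k$. We do not know whether this larger output has circuits of size $O(n^\beta)$.

\end{document}
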